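# Online Fair Division with Known Totals: The Optimal Envy Is $\widetilde\Theta(n^{2/5})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much envy is unavoidable when $m$ indivisible goods are allocated online to $n$ additive agents against an adaptive adversary. Neoh, Peters and Teh showed that knowing each agent's total value suffices for envy-freeness up to one good when $n=2$. We determine what this information achieves for every $n$. For values in $[0,1]$, a deterministic algorithm guarantees envy $O(n^{2/5}\log^6 n)$, however many goods arrive, and every algorithm can be forced to incur envy $\Omega(n^{2/5})$. The guarantee tolerates overestimated totals. With frequency predictions, we obtain exact envy-freeness up to $O(n^{4/5}\log^6 n)$ goods. The best previous guarantee for general $n$ was a $\frac1{n-1}$-approximation of envy-freeness up to $n-2$ goods.

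## 1 Introduction

A food bank or a shared computing cluster must hand out each resource as it appears, while its participants compare what they have received over a whole season. Online fair division models this situation. Goods arrive one by one, each is assigned for good, and only the final allocation is judged.

Without knowledge of the future, envy accumulates. For values in $[0,1]$, Benadè et al. [1] achieve envy $\widetilde O(\sqrt{m/n})$ and show that the exponent $1/2$ cannot be lowered. Neoh, Peters and Teh [2] studied two kinds of advance information. *Normalization information* reveals each agent's total value, and *frequency predictions* reveal her multiset of values. The first yields proportionality up to one good (PROP1), and the second yields every share guarantee that is feasible offline. Their positive results on envy, however, concern only two agents. For three or more, they show that totals give no positive approximation of envy-freeness up to one good (EF1).

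This leaves a basic quantitative question: how far does advance information reduce envy among many agents?

### 1.1 Our Contributions

In Section 3, we show that envy $\Omega(n^{2/5})$ is unavoidable for values in $[0,1]$, even when the totals and $m$ are known.

In Section 4, we match this bound up to a factor $O(\log^6 n)$. In particular, envy is bounded by a constant for each fixed $n$. This extends the bounded envy given by the two-agent theorem [2, Theorem 4.1] to any number of agents, with the optimal exponent of $n$. When $m$ is polynomial in $n$, the same algorithm has polylogarithmic envy. Section 4.1 allows inaccurate totals.

In Section 5, we combine this algorithm with the meta-algorithm of [2]. Under frequency predictions, we obtain exact envy-freeness up to $k$ goods (EF$k$), with $k$ sublinear in $n$ and no restriction on the values.

| Information | Best previous result known to us, general $n$ | This paper |
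|---|---|---|
| Totals, values in $[0,1]$ | envy $\widetilde O(\sqrt{m/n})$, without using the totals [1] | envy $\widetilde\Theta(n^{2/5})$ in the worst case over $m$ |
| Frequency predictions | $\frac1{n-1}$-EF$(n-2)$ [3] | exact EF$k$, $k=\widetilde O(n^{4/5})$ |

### 1.2 Further Related Work

**Online envy minimization.** We use two ideas from [1]: derandomization by an exponential potential, and an adversary whose values depend on the difference between two bundle sizes. Halpern et al. [4] relate online envy to multicolor discrepancy. Against an oblivious adversary, Cohen, Teh and Wooldridge [5] obtain $(1-\varepsilon)$-EF$k$ with high probability for logarithmic $k$.

**Predictions.** Neoh and Teh [3] show that frequency predictions permit a positive approximation of EF1 exactly when $n\le4$. They also show that implementing a fixed picking sequence gives no positive approximation of EF$k$ for $k<n-2$. With known maximum values and a known horizon $m\ge n\log n$, they combine approximate PROP1 with envy $O(\sqrt{m\log n/n})$ [6]. Chen [7] obtains approximate PROP1 from predicted totals by tracking the fraction of the remaining value that each agent needs. Our balances are a related device.

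**Payments.** Our algorithm treats claims on future goods as money, and prices probabilities by Myerson's payment formula [8]. No money appears in its output.

## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and goods $G=\{g_1,\dots,g_m\}$, indexed by arrival. Each valuation $v_i$ is nonnegative and additive. An allocation $(A_1,\dots,A_n)$ is a partition of $G$.

**Definition 2.1 (Envy).** The envy of $i$ toward $j$ is $v_i(A_j)-v_i(A_i)$. The envy of an allocation is the maximum over all $i,j$.

**Definition 2.2 (EF$k$).** An allocation is $\alpha$-EF$k$ if for all $i,j$ there is $S\subseteq A_j$ with $|S|\le k$ and $v_i(A_i)\ge\alpha\, v_i(A_j\setminus S)$. We omit $\alpha$ when it equals $1$.

**Online setting.** In round $t$, the algorithm sees all values $v_i(g_t)$ and assigns $g_t$. The adversary may react to earlier assignments, but must respect the information announced at the start.

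Under normalization information, the totals $T_i=v_i(G)$ are announced. When measuring envy additively, we assume $v_i(g)\in[0,1]$, as in [1]. Equivalently, each agent has a known upper bound on her value for one good, and her envy is measured in that unit.

Under frequency predictions, the multisets $\{v_i(g):g\in G\}$ are announced, and we make no further assumption.

## 3 An Impossibility Result

**Theorem 3.1.** *There are absolute constants $\gamma,c>0$ with the following property. For every integer $1\le D\le\gamma n^{2/5}$ and every $m\ge n^{cD^{3/2}}$, no online algorithm guarantees envy at most $D$ for values in $[0,1]$, even given normalization information and $m$.*

The proof is in Appendix A. Informally, the exponent comes from three constraints.

- Two agents with totals near $nD$ can prevent anyone from receiving more than about a $D/n$ fraction of the arriving goods. So about $r=n/D$ agents must share them.
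- If these agents have widely separated totals, about $r^3$ goods must arrive before they can share at comparable rates indefinitely.
- In the meantime, goods can be spread over all agents, but only for about $nD^2$ rounds.

Setting $r^3=nD^2$ gives $D=n^{2/5}$.

## 4 Normalization Information

**Theorem 4.1.** *For $n\ge2$ and values in $[0,1]$, given normalization information, a deterministic online algorithm guarantees envy*
$$O\big(\min\{n^{2/5},\ \log(n+m)\}\cdot\log^6 n\big).$$
*The algorithm need not know $m$.*

Each agent has a small *balance*, which adjusts her share of future goods. She compares the current good with her remaining total and buys a probability of receiving it from a *menu*. Her balance then absorbs the rounding error at her own valuation. Rounding therefore affects the envy between two agents only to the extent that they disagree about the good.

When they disagree, an increasing menu makes each prefer her own purchase. This gain builds a *reserve* against rounding errors, and a larger reserve permits a flatter menu. In a bounded number of *critical* rounds, agents with large totals may need steep menus. In these rounds we rank them using their initial totals, so that the same $r$ agents absorb the goods each time.

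We round probabilities with the following standard tool. A *test* is attached to a fixed agent $j$ and has a coefficient $z_t\in[-1,1]$ in each round.

**Lemma 4.2.** *Suppose that in each round a probability vector $x_t$ and the coefficients of at most $n^3$ tests are revealed. One can deterministically choose a recipient, with indicator vector $X_t$, so that for every test and every $t$,*
$$\sum_{\tau\le t}z_\tau(X_{j,\tau}-x_{j,\tau})\le3\ln n+\sum_{\tau\le t}z_\tau^2x_{j,\tau}.$$

We describe the algorithm for $n$ above an absolute constant; Appendix B reduces smaller $n$ to this case. We do not optimize constants or logarithms. Set
$$\ell=\ln n,\quad L=\min\{n^{2/5},\ln(n+\max_iT_i)\},\quad C=L\ell^5,\quad B=nC\ell,$$
$$r=\lceil n/L\rceil,\quad\kappa=10/r,\quad P=n^{10},\quad H=P^{12},\quad\zeta=1/(HP^2),$$
$$\Lambda(a)=\ln^3(na),\quad\theta=\frac{\Lambda(C/2)}{C/2}=O\Big(\frac1{L\ell^2}\Big),\quad\chi(z)=\min\Big\{\frac z\zeta,\ 2\Big(\frac z{2\zeta}\Big)^{\theta}\Big\}.$$

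Agent $k$ starts with padded remaining value $R_{k,0}=T_k+B+1$ and balance $q_{k,0}=-C/R_{k,0}$. For an ordered pair $(i,j)$ of distinct agents, write
$$\rho_t=R_{i,t}/R_{j,t},\qquad s_t=\max\{1,\rho_t\}.$$
The pair starts with reserve $Y_0=Cs_0$. We suppress the pair, and sometimes the round, in the notation.

**Algorithm 1 (round $t$).**

1. **Classify.** Agent $k$ is *deep* if $R_{k,t-1}\ge H$, and a pair is deep if both its agents are. The round is *critical* if some deep pair satisfies
$$|v_i(g_t)-\rho_0v_j(g_t)|\ge n^{-3}Y_{t-1},$$
and *calm* otherwise. Let $v_k=v_k(g_t)$ in a calm round and $v_k=\max\{v_k(g_t),1/P\}$ in a critical round. Put
$$R_{k,t}=R_{k,t-1}-v_k,\qquad u_k=v_k/R_{k,t},\qquad w_k=v_k/R_{k,0}.$$

2. **Form bands.** For a deep pair in a critical round, let $(\hat R_i,\hat R_j)=(R_{i,0},R_{j,0})$. In all other cases, let $(\hat R_i,\hat R_j)=(R_{i,t},R_{j,t})$. Put
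$$d_t=v_i-v_j\hat R_i/\hat R_j,\qquad\hat s_t=\max\{1,\hat R_i/\hat R_j\},\qquad\Lambda_t=\Lambda(Y_{t-1}/\hat s_t).$$
The pair's *band* is the function equal to $\Lambda_t\hat R_i/Y_{t-1}$ between $v_i/\hat R_i$ and $v_j/\hat R_j$, and zero elsewhere. Its integral, or *mass*, is $\Lambda_t|d_t|/Y_{t-1}$. Let $f$ be the pointwise maximum of all bands in a calm round, and of the bands of deep pairs in a critical round.

3. **Set menus and probabilities.** Let $o_k=q_{k,t-1}$ if the round is critical and $u_k<\zeta$, and $o_k=0$ otherwise. Put $x_k=y_k(u_k)+q_{k,t-1}-o_k$, with the following menus $y_k$.
   - In a calm round, everyone has the menu
   $$y(z)=\beta+\frac1n\int_0^zf+\sum_{k\text{ deep}}R_{k,t-1}^{-1/3}\operatorname{sgn}(z-u_k),$$
   where $\operatorname{sgn}0=0$ and $\beta$ makes $\sum_kx_k=1$. Every pair has *rate* $\sigma_t=1/n$.
   - In a critical round, let $\psi(w)=\exp(-\int_w^\infty f)$ and
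   $$y_k(z)=\beta+\alpha\max\{\psi(zR_{k,t}/R_{k,0}),\ \chi(z)\}.$$
   Take $\beta=0$ and choose $\alpha$ so that $\sum_kx_k=1$. If this $\alpha$ exceeds $\kappa$, take $\alpha=\kappa$ and choose $\beta>0$ instead; we then call it an *overflow* round. The pair's rate is $\sigma_t=\max\{y_i(u_i),y_j(u_j)\}-\beta$.

4. **Allocate.** Apply Lemma 4.2. Attach to each agent $k$ the tests $\pm n\ell^2u_k$ and $\pm\sqrt H\,u_k\mathbf 1[k\text{ deep}]$. For each pair $(i,j)$, attach to $j$ the tests $\pm\ell^{3/2}d_t/Y_{t-1}$. Write $\xi_k=X_k-x_k$.

5. **Update.** Agent $k$'s *payment* is $p_k=\int_0^{u_k}(y_k(u_k)-y_k(z))\,dz$. Her *fee* is $\varphi_k=0$ if she is deep, and $\varphi_k=C/R_{k,t}-C/R_{k,t-1}$ otherwise. Set
$$q_{k,t}=q_{k,t-1}-u_k\xi_k-p_k-\varphi_k,$$
$$Y_t=Y_{t-1}+\frac{\sigma_t\Lambda_td_t^2}{Y_{t-1}}+R_{i,t}\varphi_j+|d_t|R_{j,t-1}^{-1/3}\,\mathbf 1[\text{calm round},\ j\text{ deep}].$$

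The analysis is in Appendix B.

### 4.1 Learning-Augmented Guarantees under Noisy Normalization Information

The algorithm needs only upper estimates of the totals.

**Theorem 4.3.** *Given any numbers $T_i\ge v_i(G)$ and values in $[0,1]$, a deterministic online algorithm guarantees, for all $i,j$,*
$$v_i(A_j)-v_i(A_i)\le O(L\log^6n)+\frac{T_i-v_i(G)}{10n}.$$

Theorem 4.1 is the case $T_i=v_i(G)\le m$. If each total is known to lie in an interval, as in [2], we use its upper endpoint and lose at most a $1/(10n)$ fraction of its width.

## 5 Frequency Predictions

Small additive envy does not imply EF$k$, because the envied bundle may consist of tiny goods. Frequency predictions let us choose a suitable unit for each agent and set aside enough valuable goods to offset her envy.

**Theorem 5.1.** *For $n\ge2$, given frequency predictions, a deterministic online algorithm returns an EF$k$ allocation with*
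$$k=O\big(\min\{n^{4/5},\ \log^2(n+m)\}\cdot\log^6n\big).$$

The proof is in Appendix C. For large $n$, this improves both the approximation factor and the number of removed goods in [3]. It also reaches the range $k<n-2$, where fixed picking sequences give no approximation.

## 6 Conclusion

With known totals and bounded values, the optimal worst-case envy is $n^{2/5}$ up to logarithmic factors. Several questions remain. We do not know whether the upper bound holds without an announced bound on single goods, or together with the exact PROP1 and share guarantees of [2]. Our lower bound does not apply to frequency predictions, so the optimal $k$ in Theorem 5.1 may be much smaller.

## Appendix A: Omitted Proofs from Section 3

We prove Theorem 3.1. Put $E=4D$, $S=50000D$, $m_0=SnD$ and $M=4nm_0$. Let $W_0$ be the least number of the form $16E\cdot2^a$, with integer $a\ge0$, such that $W_0^2\ge40SE^2$. There are three kinds of agents.

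- There are $S$ pairs of *small* agents. Each small agent has total $nD$.
- There is an ordered *chain*, consisting of blocks of widths $W=W_0,W_0/2,\dots,16E$, in that order. The block of width $W$ has $200W$ agents, so the chain has length $h\le400W_0=O(D^{3/2})$. Its $b$-th agent has total $M^b$.
- The remaining *bottom* agents have total $M^{h+1}$. They count as later than all chain agents.

Choose $\gamma$ so that $2S+h\le n/(30000D)$, and $c$ so that $m\ge m_0+M^{h+1}$. Suppose an algorithm guarantees envy at most $D$. Let $e_{ij}$ denote the current envy of $i$ toward $j$.

**Lemma A.1.** *Throughout the first $m_0$ rounds, $e_{ij}\le E$ whenever $i$ is small, or $i$ is a chain agent and $j$ is later.*

*Proof.* After round $t\le m_0$, let $R_i$ be the remaining value of agent $i$. The adversary can finish with $m-t$ identical goods, each worth $R_i/(m-t)\le1$ to $i$. If agent $j$ receives a fraction $\lambda_j$ of them, the guarantee requires
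$$e_{ij}\le D+(\lambda_i-\lambda_j)R_i\qquad\text{for all }i,j.$$
If $j$ is not small, then $R_j\ge T_j/2$ and $e_{ji}\ge-m_0$. Hence
$$\lambda_i-\lambda_j\le(D+m_0)/R_j\le4m_0/T_j.$$
For a chain agent $i$ and a later $j$, this gives $e_{ij}\le D+4m_0/M\le E$.

There are at least $n/2$ bottom agents, so one of them has $\lambda_j\le2/n$. Thus $\lambda_i\le3/n$ for every $i$. A small agent therefore has $e_{ij}\le D+(3/n)nD=E$ for all $j$. ∎

Consider a stretch of rounds before which agent $i$ has valued nothing. Let $c_k$ count the goods that agent $k$ has received in this stretch, and put $d=c_i-c_j$. Say that $i$ *probes $j$ with width $W$* if she values the next good at $(3+d/W)/8$ until $d$ first reaches $W$, and at $1$ from then on.

**Lemma A.2.** *Suppose that $W\ge16E$ and that $e_{ij}\le E$ throughout the stretch.*

*(a) Until $d$ reaches $W$, the values lie in $[1/4,1/2]$, $d\ge-4E$, and $c_j\le8WE+4W\max\{d,0\}$.*

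*(b) Whenever $c_j\ge W^2$, we have $d\ge W/8$.*

*Proof.* Define $\Phi(0)=0$ and $\Phi(d+1)-\Phi(d)=(3+d/W)/8$. Until $d$ reaches $W$, induction on the rounds gives
$$e_{ij}=\frac{c_j}{8W}-\Phi(d).$$
We have $\Phi(d)\le d/4$ for $-W\le d\le0$, and $\Phi(d)\le d/2$ for $0\le d\le W$. This proves (a). It also proves (b) during this period, since $W/4-2E\ge W/8$.

When $d$ reaches $W$, we have $e_{ij}\ge-W/2$. Afterwards $e_{ij}\ge-W/2+(W-d)$, so $d\ge W/2-E\ge W/8$. ∎

**The adversary.** The first $m_0$ goods form $S$ phases of $nD$ goods each. In phase $p$, the agents of the $p$-th small pair probe each other with width $16E$, and all other small agents have value zero. Over all $m_0$ rounds, each chain agent probes her successor in her block, using the block's width. The last agent of each block has value $1$ throughout, and bottom agents have value zero.

**No agent receives many goods.** Within a phase, Lemma A.2(a) applied in both directions gives $|d|\le4E$. Hence each agent of the active pair receives at most $384E^2$ goods. Her values lie in $[1/4,1/2]$ and her envy toward everyone is at most $E$. So every agent receives at most $2\cdot384E^2+4E\le800E^2$ goods in the phase. From now on, $c_k$ counts all $m_0$ rounds, and thus
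$$c_k\le800SE^2\le20W_0^2\qquad\text{for all }k.$$

**Bottom agents receive far fewer.** Suppose all agents in or after the block of width $W$ have $c_k\le20W^2$. If everyone in the block had $c_k\ge W^2$, Lemma A.2(b) would give its first agent at least $(200W-1)W/8>20W^2$ goods. So some agent $i$ in the block has $c_i<W^2$.

Her values lie in $[1/4,1]$. By Lemma A.1, every later agent has
$$c_k\le4c_i+4E\le5W^2=20(W/2)^2.$$
By induction over the blocks, each bottom agent receives at most $5(16E)^2=20480D^2$ goods.

Counting all the goods gives
$$SnD\le(2S+h)\cdot12800SD^2+20480nD^2\le(0.43+0.41)\,SnD,$$
a contradiction. ∎

## Appendix B: Omitted Proofs from Section 4

*Proof of Lemma 4.2.* If $X$ is Bernoulli with mean $x$ and $|z|\le1$, then
$$\mathbb E\,e^{z(X-x)}\le e^{x(e^z-1-z)}\le e^{xz^2}.$$
Consider the sum over all tests of $\exp\big(\sum_{\tau\le t}[z_\tau(X_{j,\tau}-x_{j,\tau})-z_\tau^2x_{j,\tau}]\big)$. Drawing the recipient from $x_t$ does not increase this sum in expectation. Choosing a recipient that minimizes it therefore keeps it, and each of its terms, at most $n^3$. ∎

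The rest of this appendix proves Theorem 4.3. We may assume that $n$ exceeds an absolute constant $n_0$. Otherwise, replace each agent by $n_0$ copies and merge their bundles. This multiplies the envy bound for $nn_0$ agents by $n_0$, which preserves the statement. All $O(\cdot)$ constants are absolute, and $o(1)$ refers to $n\to\infty$, uniformly over inputs.

Call round $t$ *regular* if at most $P$ of the first $t$ rounds are critical and $|q_{k,\tau}|\le1/(20n)$ for all $k$ and $\tau<t$. The regular rounds form an initial segment containing round $1$. Lemmas B.1–B.6 concern this segment, and they will imply that it contains every round.

Step 1 raises each agent's values by at most $1$ in total, so $R_{k,t}\ge B$. Comparison with integrals gives
$$\sum_{t:\,R_{k,t}\ge a}v_kR_{k,t}^{-p}=O(a^{1-p})\quad(p\in\{4/3,2\}),\qquad\sum_{t:\,k\text{ not deep}}u_k=O(\ell).\tag{1}$$
Direct calculation gives
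$$\rho_{t-1}-\rho_t=\frac{R_{i,t}(u_i-u_j)}{R_{j,t-1}},\qquad R_{i,t}\max\{u_i,u_j\}\le s_t,\qquad|d_t|\le\hat s_t.\tag{2}$$
The function $\chi$ is $(1/\zeta)$-Lipschitz, and $\chi\le3$ on $[0,1]$ because $\theta\ln(1/\zeta)=o(1)$. In particular, $0<\sigma_t\le1$.

### B.1 Reserves and Probabilities

**Lemma B.1.** *For every pair $(i,j)$:*

*(a) If $j$ is deep in round $t$, then $|\rho_t-\rho_0|\le2Y_{t-1}R_{j,t-1}^{-2/3}$.*

*(b) $Y_{t-1}\ge\frac C2\max\{s_t,\hat s_t\}$ and $Y_t\le2Y_{t-1}$.*

*(c) The band has height at most $\theta\min\{\hat R_i,\hat R_j\}$ and mass at most $\theta$. Moreover, $zf(z)\le\theta$ for all $z$.*

*Proof.* (a) Put $R=R_{j,t-1}$ and $V=\sum_{\tau\le t}|\rho_\tau-\rho_{\tau-1}|$. By (2) and the last term in the update of $Y$, calm rounds before $t$ contribute at most $(Y_{t-1}-Y_0)R^{-2/3}$ to $V$. Each of the at most $P+1$ other rounds contributes at most $(s_0+V)/R$. Since $(P+1)/R\le R^{-2/3}\le1/2$ and $s_0\le Y_0$, we get $V\le Y_{t-1}R^{-2/3}+V/2$.

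(b), (c) While $j$ is deep, (a) gives $Cs_t\le(1+o(1))Y_{t-1}$. In any other round, the increase of $Cs_t$ is at most $R_{i,t}\varphi_j\le Y_t-Y_{t-1}$. Thus $Cs_{t-1}\le(1+o(1))Y_{t-1}$ always. Also $s_t\le s_{t-1}+s_t/B$ by (2), and $\hat s_t\in\{s_0,s_t\}$. This proves the first part of (b).

Since $\Lambda(a)/a$ decreases for $a\ge1$, we have $\Lambda_t\hat s_t/Y_{t-1}\le\theta$. This gives (c), because the band is supported in $[0,1/\min\{\hat R_i,\hat R_j\}]$. Finally,
$$Y_t-Y_{t-1}\le\theta\hat s_t+Cs_t/B+\hat s_tH^{-1/3}\le Y_{t-1}.\qquad∎$$

Call a band *light* if $|d_t|\le2n^{-3}Y_{t-1}$. If $Y_{t-1}/\hat s_t\le n^3$, then $\Lambda_t\le64\ell^3$. Otherwise the band is light and has mass at most $\Lambda(n^3)/n^3$. Consequently:
$$\text{light bands have total mass }O(\ell^3/n)=o(1),\quad\text{and all other bands have }\Lambda_t\le64\ell^3.\tag{3}$$

**Lemma B.2.** *The vector $x$ is a probability vector with entries $O(L/n)$. For every pair, $x_j\le2\sigma_t+\frac2n\mathbf 1[\text{overflow}]$. In critical rounds, $\alpha\ge1/(4n)$.*

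*Proof.* In a calm round, all deep pairs have light bands, by Step 1 and Lemma B.1(a). The other bands lie below $\theta\min\{H,1/z\}$ on $[0,1]$. Hence $\int f=O(\theta\ell)+o(1)=o(1)$, and the menu varies by $o(1/n)$. Since the balances are at most $1/(20n)$ in absolute value, $x_k\in[1/(2n),2/n]$.

In a critical round, $y_k(u_k)-\beta\le3\alpha$ and $|\sum_k(q_{k,t-1}-o_k)|\le1/20$. So $1/(4n)\le\alpha\le\kappa$ and $0\le\beta\le2/n$. The balance enters $x_k$ only if $u_k\ge\zeta$, and then $y_k(u_k)-\beta\ge\alpha\ge|q_{k,t-1}|$. Thus $0\le x_k\le\beta+2(y_k(u_k)-\beta)$. ∎

All test coefficients lie in $[-1,1]$, by $u_k\le1/R_{k,t}$ and Lemma B.1(b). So Step 4 is well defined.

### B.2 Counting Critical and Overflow Rounds

**Lemma B.3.** *There are $O(n^9\ell)<P$ critical rounds.*

*Proof.* Raising the values changes $v_i-\rho_0v_j$ by at most $s_0/P$. So in each critical round, some deep pair has $|d_t|\ge n^{-3}Y_{t-1}/2$. Among these pairs, charge the round to one whose band has the largest right endpoint.

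Only light bands extend beyond that endpoint, so $\psi\ge1/2$ there by (3). The charged pair therefore has $\sigma_t\ge1/(8n)$, and $Y_t\ge(1+n^{-7})Y_{t-1}$. It also satisfies $s_0\le Y_{t-1}\le2n^3s_0$. Hence each pair is charged $O(n^7\ell)$ times. ∎

The next lemma is the source of the exponent $2/5$.

**Lemma B.4.** *If $L=\ln(n+\max_iT_i)$, there are no overflow rounds. Otherwise there are $O(r^3\ell^5)$.*

*Proof.* Put $a_k=1/R_{k,0}$. In a critical round, $a_k/P\le w_k\le a_k$. Let $Z$ consist of $r$ agents with the largest $a_k$, and let $a^*=\min_{k\in Z}a_k$.

In an overflow round, $r\kappa\,\psi(a^*/P)\le21/20$, so $\int_{a^*/P}^\infty f>2$. Lemma B.1(c) gives
$$\int f\le\theta\big(1+\ln(\max_kR_{k,0}/B)\big).$$
In the first case of the lemma this is $O(\theta L)=o(1)$, so there is no overflow.

In general, $\int_{a^*/P}^{a^*}f\le\theta\ln P=o(1)$. Each overflow round therefore has a point $w^*>a^*$ with $\int_{w^*}^\infty f=1$. Any deep pair whose band extends beyond $w^*$ has $\sigma_t\ge\kappa/e$. We will attribute half of this integral, in every overflow round, to a fixed collection of $O(r\ell)$ pairs.

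*Choosing the pairs.* Define the *length* of $(i,j)$ in round $t$ as $Y_{t-1}/R_{i,0}$. It is nondecreasing in $t$ and at least $\max\{a_i,a_j\}$. For each integer power of two $W$, call a pair *$W$-alive* while it is deep and has length at most $W$. Each pair is $W$-alive for an initial segment of rounds. Let
$$Z_W=\{k\in Z:\ Wn^{-3}\le a_k\le W\}.$$
Form a multigraph on the agents with $a_k\le W$, with one edge for each ordered pair, and contract all its vertices outside $Z_W$ into one.

For the analysis only, build a spanning forest $F_W$ by Kruskal's procedure, taking edges in decreasing order of lifetime. In every round, the endpoints of any $W$-alive edge are then connected by $W$-alive edges of $F_W$. Each agent belongs to $O(\ell)$ of the sets $Z_W$, so
$$\sum_W|F_W|\le\sum_W|Z_W|=O(r\ell).$$

*One overflow round.* Discard the light bands. Assign every other deep pair the level $W$ for which its length lies in $(W/2,W]$. By (3), its band has height at most $128\ell^3/W$. Discard also the part of this band below $Wn^{-3}$. The total discarded mass is $o(1)$.

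Suppose that $z>w^*$ differs from all $w_k$ and lies in a retained part of a band of level $W$. Every contracted agent has $w_k<z$, because either $a_k\le a^*$ or $a_k<Wn^{-3}$. The forest path joining the endpoints of this pair therefore contains a $W$-alive edge $(i,j)$ with $w_i,w_j$ on opposite sides of $z$. Integrating over $z$ gives
$$\frac12\le128\ell^3\sum_W\ \sideset{}{'}\sum_{(i,j)\in F_W}\frac{|w_i-w_j|}W,\tag{4}$$
where the inner sum is over $W$-alive edges with $\max\{w_i,w_j\}>w^*$.

*Summing over rounds.* Whenever an edge appears in (4), the update of $Y$ increases its length by at least $(\kappa/e)\ell^3(w_i-w_j)^2/W$. Its length after that round is at most $2W$. Hence the squares of its terms $|w_i-w_j|/W$ sum to $O(r/\ell^3)$.

If there are $Q$ overflow rounds, summing (4) and applying Cauchy–Schwarz to each forest edge yields
$$Q\le O(\ell^3)\cdot O(r\ell)\cdot\sqrt{Qr/\ell^3}.$$
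Thus $Q=O(r^3\ell^5)$. ∎

### B.3 Rounding Errors and Balances

**Lemma B.5.** *For every pair, both $\sum_t\sigma_td_t^2/Y_{t-1}^2$ and $\sum_tx_jd_t^2/Y_{t-1}^2$ are $O(\ell^{-2})$.*

*Proof.* Each term of the first sum is at most $(Y_t-Y_{t-1})/(\Lambda_tY_{t-1})$. We divide the rounds into three classes.

**Case 1: $\hat s_t\le2s_0$.** Since $Y_t\le2Y_{t-1}$, these rounds contribute at most
$$2\int_{Cs_0}^\infty\frac{dY}{Y\ln^3(nY/(4s_0))}=O(\ell^{-2}).$$

In the remaining cases, $\hat s_t=s_t=\rho_t>2s_0$ and $d_t=R_{i,t}(u_i-u_j)$.

**Case 2: $j$ is deep.** Lemma B.1(a) gives $Y_{t-1}\ge R_{i,t}R_{j,t}^{-1/3}/4$. As $R_{i,t}>R_{j,t}$,
$$d_t^2/Y_{t-1}^2\le16\big(v_iR_{i,t}^{-4/3}+v_jR_{j,t}^{-4/3}\big).$$
These terms sum to $O(H^{-1/3})$ by (1).

**Case 3: $j$ is not deep.** Let $\tau$ be the first round in which $j$ is not deep. Then $Y_{\tau-1}\ge s_\tau\ge R_{i,\tau}/H$. The rounds $t\ge\tau$ with $Y_{t-1}\le R_{i,\tau}$ therefore contribute $O(\ln H/\ell^3)=O(\ell^{-2})$. In the others, $d_t^2/Y_{t-1}^2\le u_i^2+u_j^2$, and these terms sum to $O(1/B)$.

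By Lemmas B.1(b), B.2 and B.4, the second sum is at most twice the first plus an overflow term. That term vanishes unless $L=n^{2/5}$, and then it is
$$O\Big(\frac{r^3\ell^5}{nC^2}\Big)=O\Big(\frac{n^{9/5}\ell^5}{n^{9/5}\ell^{10}}\Big)=O(\ell^{-5}).\qquad∎$$

**Lemma B.6.** *Always $|q_{k,t}|=O(1/(n\ell))$. If $k$ is deep in round $t$, then $|q_{k,\tau}|\le P^{-2}$ for all $\tau\le t$.*

*Proof.* In a calm round, the sign term of a deep agent $j$ contributes at most $2u_jR_{j,t-1}^{-1/3}$ to any payment. Over all agents $j$ and all rounds, this sums to $O(nH^{-1/3})=o(P^{-2})$. We exclude these contributions below.

*Rounds in which $k$ is deep.* If there are any, then $|q_{k,0}|\le C/H$. She pays no fees in these rounds. Her second pair of tests and (1) give $|\sum u_k\xi_k|=O(\ell/\sqrt H)$. Her payments in critical rounds total $O(P/H)$.

In a calm round, she pays at most $u_k$ times the sum of the band masses. Let $\mu_t$ be the mass of one pair's band. Since $\Lambda(a)^4/a^2\le\ell^{12}$ for $a\ge1$, and $\sigma_t=1/n$ in calm rounds, Lemma B.5 gives
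$$\sum_{t\text{ calm}}\mu_t^4\le\ell^{12}\sum_{t\text{ calm}}d_t^2/Y_{t-1}^2\le n^2.$$
By Hölder's inequality and (1), over the calm rounds in which $k$ is deep,
$$\sum u_k\mu_t\le\Big(\sum u_k^{4/3}\Big)^{3/4}n^{1/2}=O(n^{1/2}H^{-1/4}).$$
Summing over pairs gives $O(n^{5/2}P^{-3})$. All these contributions are $o(P^{-2})$, which proves the second claim.

*All rounds.* The initial balance and the fees together contribute at most $2C/B=2/(n\ell)$. The first pair of tests, Lemma B.2 and (1) give
$$\Big|\sum u_k\xi_k\Big|\le\frac{3\ell+n^2\ell^4\cdot O(L/n)\cdot O(1/B)}{n\ell^2}=O\Big(\frac1{n\ell}\Big).$$

It remains to bound the payments when $k$ is not deep. In a calm round, she pays $\frac1n\int_0^{u_k}zf(z)\,dz\le\theta u_k/n$. In a critical round, $p_k=\int_0^{u_k}zy_k'(z)\,dz\le4\kappa\zeta+3\kappa\theta u_k$, because $zy_k'(z)=\alpha\theta\chi(z)$ above $2\zeta$. By (1), the total is $O(\kappa\theta\ell+P\zeta)=O(1/(n\ell))$. ∎

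Lemmas B.3 and B.6 show that the round following a regular round is regular. Hence all rounds are regular.

### B.4 Bounding the Envy

Fix a pair $(i,j)$, and write $v_{i,\tau}$ for the value used in Step 1 of round $\tau$. Define the *projected envy*
$$E_t=\sum_{\tau\le t}v_{i,\tau}(X_{j,\tau}-X_{i,\tau})+(q_{j,t}-q_{i,t})R_{i,t}.$$

**Lemma B.7.** *In every round,*
$$E_t-E_{t-1}\le d_t\xi_j-\frac{Y_t-Y_{t-1}}{32}+R_{i,t}\varphi_i+O\Big(\frac{Y_{t-1}}{P^2}\Big)\mathbf 1[\text{critical}].$$

*Proof.* Write $R=R_{i,t}$ and $Y=Y_{t-1}$. Substituting $X_k=\xi_k+y_k(u_k)+q_{k,t-1}-o_k$ and the balance update gives
$$E_t-E_{t-1}=R(u_i-u_j)\xi_j-\Gamma+v_i(o_i-o_j)+R(\varphi_i-\varphi_j),\tag{5}$$
where
$$\Gamma=R\Big(\int_0^{u_i}y_i-\int_0^{u_j}y_j-(u_i-u_j)\,y_j(u_j)\Big).$$
The term $-R\varphi_j$ covers the fee term in $Y_t-Y_{t-1}$. It remains to cover the other terms.

For a nondecreasing function $y$, put
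$$I_y(a,b)=\int_b^a(y(z)-y(b))\,dz\ge0.$$
If $y$ is absolutely continuous, this equals $\int_J|a-z|\,y'(z)\,dz$, where $J$ is the interval between $a$ and $b$.

**Case 1: a calm round.** Here $o_i=o_j=0$ and $\Gamma=RI_y(u_i,u_j)$. The pair's band contributes at least $\Lambda_td_t^2/(2nY)$ to $\Gamma$. If $j$ is deep, her sign term contributes $|d_t|R_{j,t-1}^{-1/3}$. The claim follows from (5).

For critical rounds, put $\omega=\Lambda_tR/Y$. The function $(y_k(z)-\beta)/z$ is nonincreasing, because $zf(z)\le\theta\le1$. So on the upper half of $J$, the value $y_k-\beta$ is at least half its value at the right endpoint. If its logarithmic derivative is at least $\omega$ on that half, then
$$I_{y_k}(a,b)\ge\big(y_k(\max\{a,b\})-\beta\big)\,\omega(a-b)^2/16.\tag{6}$$
Note that $\chi$ has logarithmic derivative at least $\theta/z\ge\omega$ for $z\le\hat s_t/R$.

**Case 2: a critical round, and the pair is not deep.** Here $R\zeta\le s_tH\zeta\le Y/P^2$. All menus agree on $[\zeta,\infty)$, so
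$$\Gamma=RI+O(Y/P^2),\qquad\text{where }I=I_{y_j}(u_i,u_j).$$
If $\max\{u_i,u_j\}\ge2\zeta$, the upper half of $J$ lies in $[\zeta,\infty)$, and (6) gives $RI\ge\sigma_t\Lambda_td_t^2/(16Y)$. Otherwise $|d_t|\le2R\zeta$, so $\sigma_t\Lambda_td_t^2/Y=O(Y/P^2)$.

Next, $v_i|o_i|\le R\zeta$, and $v_i|o_j|\le4R\zeta$ unless $u_i>4\zeta$ and $u_j<\zeta$. In that event,
$$RI\ge R(u_i-2\zeta)\alpha\ge\frac{v_i}{8n}\ge2v_i|o_j|.$$
Thus half of $RI$ covers the term $v_i(o_i-o_j)$ and the other half covers the reserve term, both up to $O(Y/P^2)$.

**Case 3: a critical round, and the pair is deep.** Lemma B.6 gives $|v_i(o_i-o_j)|\le2P^{-2}$. By Lemma B.1(a),
$$K:=|\rho_t-\rho_0|\le2YP^{-8}.$$
If $Y\ge P^2s_0$, then $s_0$ and $s_t$ are $O(Y/P^2)$. So are $d_t$, $Y_t-Y_{t-1}$ and every term of (5), and we are done.

Otherwise $K\le2s_0P^{-6}$. Hence $s_t\ge s_0/2$ and $R\ge s_0H/4$. Put $\hat u=v_j\rho_0/R$. Then
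$$d_t=R(u_i-\hat u),\qquad\hat uR/R_{i,0}=w_j,\qquad|u_j-\hat u|\le K/R\le8\zeta P^{-4}.$$
For $\lambda\in[0,1]$, the $\psi$-terms in $y_j(\lambda u_j)$ and $y_i(\lambda\hat u)$ both equal $\psi(\lambda w_j)$. The Lipschitz property of $\chi$ therefore gives
$$|y_j(\lambda u_j)-y_i(\lambda\hat u)|\le8P^{-4}.$$
Since $\int_0^uy=u\int_0^1y(\lambda u)\,d\lambda$, replacing $(u_j,y_j)$ by $(\hat u,y_i)$ changes the first two terms of (5) by $O(K+s_tP^{-4})=O(Y/P^2)$. After the replacement, these terms are
$$d_t\xi_j-RI_{y_i}(u_i,\hat u).$$

Between $u_i$ and $\hat u$, the pair's band makes the logarithmic derivative of $z\mapsto\psi(zR/R_{i,0})$ at least $\omega$. The same holds for $\chi$, and hence for their maximum. By (6),
$$RI_{y_i}(u_i,\hat u)\ge(\sigma_t-8P^{-4})\frac{\Lambda_td_t^2}{16Y}=\frac{Y_t-Y_{t-1}}{16}-O(Y/P^2).\qquad∎$$

*Proof of Theorem 4.3.* By the pair's tests and Lemma B.5, every partial sum of $d_t\xi_j/Y_{t-1}$ has absolute value $O(\ell^{-1/2})$. Since $Y_t$ is nondecreasing, summation by parts gives
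$$\Big|\sum_td_t\xi_j\Big|=O(\ell^{-1/2})\,Y_m.$$
By (1), $\sum_tR_{i,t}\varphi_i=O(C\ell)$. Also $E_0=C-C\rho_0\le2C-Y_0$. Summing Lemma B.7 over all rounds, at most $P$ of which are critical, yields
$$E_m\le2C-Y_0+o(Y_m)-\frac{Y_m-Y_0}{32}+O(C\ell)\le O(C\ell).$$

Finally, $R_{i,m}\le B+1+T_i-v_i(G)$ and $|q_{j,m}-q_{i,m}|\le1/(10n)$. Step 1 changed agent $i$'s values by at most $1$ in total. Hence
$$v_i(A_j)-v_i(A_i)\le E_m+\frac{R_{i,m}}{10n}+1\le O(L\ell^6)+\frac{T_i-v_i(G)}{10n}.\qquad∎$$

## Appendix C: Omitted Proofs from Section 5

We use the following result, established in the proof of [2, Theorem 5.1]. Fix any picking sequence of length $m$. Given frequency predictions, an online algorithm gives each agent exactly as many goods as she has turns. Their total value to her is at least the sum, over her turn positions $p$, of her $p$-th largest value.

*Proof of Theorem 5.1.* Put $L^*=\min\{n^{2/5},\ln(n+m)\}$. Let $\Delta\ge1$, with $\Delta=O(L^*\log^6n)$, bound the first term in Theorem 4.3 whenever all $T_i\le m$. Set $k_0=\lceil2\Delta\rceil$ and $K=nk_0$. If $m\le K$, allocating cyclically gives an EF$k_0$ allocation. Otherwise, let $b_i$ be agent $i$'s $K$-th largest value.

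Add a dummy agent whose values are all zero. Implement the picking sequence consisting of $k_0$ cycles through the real agents, followed by $m-K$ turns of the dummy. Each real agent $i$ obtains a set $S_i$ of $k_0$ goods with $v_i(S_i)\ge k_0b_i$.

Whenever a good is assigned to the dummy, pass it immediately to the algorithm of Theorem 4.3, with values
$$\bar v_i(g)=\min\{1,\ v_i(g)/b_i\},$$
where $\bar v_i=0$ if $b_i=0$. Give that algorithm the estimates $T_i=\bar v_i(G)$, which the predictions determine. They exceed the totals of the goods actually passed by at most $K$. Its bundles $A'_i$ therefore satisfy
$$\bar v_i(A'_j)-\bar v_i(A'_i)\le\Delta+\frac K{10n}\le k_0.$$
Output $A_i=S_i\cup A'_i$.

Let $U_i=\{g:v_i(g)>b_i\}$, so that $|U_i|<K$. If $n>n_0$, then for each pair $(i,j)$ we add to Step 4 a test attached to $j$ with coefficient $\mathbf 1[g_t\in U_i]$. There are still at most $n^3$ tests, so the analysis is unchanged. Lemmas 4.2 and B.2 give
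$$|A'_j\cap U_i|\le3\ln n+2K\cdot O(L^*/n)=O(L^*k_0).$$
If $n\le n_0$, the same bound follows directly from $|U_i|<nk_0$.

Remove from $A_j$ the set $S_j\cup(A'_j\cap U_i)$, which has $O((L^*)^2\log^6n)$ goods. The remainder is worth to agent $i$ at most
$$b_i\,\bar v_i(A'_j)\le b_i\,\bar v_i(A'_i)+k_0b_i\le v_i(A'_i)+v_i(S_i)=v_i(A_i).\qquad∎$$
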